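\documentclass[10pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The Number of Ground-Truths of a Competent Cluster Ensemble and its
Implications for Condorcet's Jury Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain's version of Condorcet's Jury Theorem for consensus clustering assumes that the ground-truth and all sample partitions lie in a small ball. We determine what any consensus function can achieve without this assumption. For this, we count the partitions of $m$ points into at most $\ell$ clusters for which one and the same ensemble votes correctly on every point with probability at least $p$. This count is the optimal list size of a jury theorem. Its maximum is one for $p>3/4$ and has order $\min\{m,1/(3p-2)\}^{\lfloor \ell/2\rfloor}$ for $2/3\le p\le 3/4$ and fixed $\ell$. For $1/2<p<2/3$ it is polynomial in $m$, with an exponent asymptotic to $\lfloor \ell/2\rfloor/(2\pi(2p-1)^2)$ as $p\to 1/2$. We also show that the radius of Jain's ball can be doubled, and that any larger multiple admits arbitrarily many ground-truths.
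\end{abstract}

\section{Introduction}

Consensus clustering merges many clusterings of a data set into one. It is motivated by an analogy with voting: if every clustering is right more often than not, then a large ensemble should be right almost always. For a decision between two named alternatives, this is Condorcet's Jury Theorem \cite{Condorcet}.

Clusters have no names. Before we can call the vote of a clustering correct, we have to match its clusters with those of the ground-truth. A different ground-truth induces a different matching and thereby changes the meaning of the ballots. This article measures the resulting ambiguity.

\subsubsection*{\textmd{The Jury Theorem for Partitions.}}
Jain \cite{JainCJT} defined votes by optimal matching and proved a jury theorem for the mean partition. He assumes a unique ground-truth that lies, together with all sample partitions, within distance $\alpha_Z/4$ of a partition $Z$. Here $\alpha_Z$ is the degree of asymmetry of $Z$. He left the relaxation of these assumptions as an open problem. Since a better theorem might use a better consensus function than the mean, a limit on such relaxations has to apply to all consensus functions.

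\subsubsection*{\textmd{One Jury, Many Truths.}}
Consider an even number $m\ge4$ of data points and two cluster labels. With probability $1/3$, a voter puts all points into one cluster. Otherwise, the voter splits the points uniformly at random into two halves.

Suppose that the ground-truth separates point $i$ from all other points. Then the half containing $i$ is matched with the cluster $\{i\}$. The vote on $i$ is correct with probability $2/3$, and the vote on any other point is correct with probability greater than $1/3+(2/3)(1/2)=2/3$. But the ensemble does not depend on $i$. It is competent on every point for $m$ different ground-truths, and no amount of sampling can tell them apart. We will see that $2/3$ is the highest competence at which an unbounded ambiguity can occur.

\subsubsection*{\textmd{Contribution.}}
We bound the number of ground-truths of an ensemble with competence $p$ from above and below, for every number $\ell$ of labels (Theorem \ref{thm:count}). Uniqueness is lost at $p=3/4$ and boundedness is lost at $p=2/3$. Between these values, we determine the number up to a factor depending only on $\ell$. Below $2/3$, we determine its exponent of growth up to an absolute factor, and with the sharp constant as $p\to1/2$. The same laws hold if we only count ground-truths that differ on a prescribed fraction of the data.

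The count yields a jury theorem with lists of optimal size that needs no ball (Corollary \ref{cor:list}). In addition, we show that the optimal radius in Jain's theorem is $\alpha_Z/2$, for the mean partition and for every other consensus function (Theorem \ref{thm:ball}).

\subsubsection*{\textmd{Structure of the Paper.}}
Section 2 reviews earlier work and Section 3 defines competence. Section 4 states the main result, Section 5 relates it to homogeneity and diversity, and Section 6 concludes. The appendix contains the proofs.

\section{Background and Related Work}

\subsection{Recovery Guarantees in Consensus Clustering}

Topchy et al.~\cite{Topchy} proved convergence of consensus solutions to a true partition under a stochastic noise model and under a concentration assumption. Zhou, Dudeja, and Amini \cite{Zhou} gave statistical guarantees for aggregation by association matrices under a random perturbation model. Jain studied consistency \cite{JainAsym}, uniqueness \cite{JainHom}, and the form \cite{JainMPT} of mean partitions. These results underlie the jury theorem in \cite{JainCJT}, which is the work closest to ours.

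The recovery guarantees in this literature impose conditions under which the ensemble determines the ground-truth. We keep the notion of a correct vote from \cite{JainCJT} and ask what competence alone determines. We are not aware of earlier bounds for this question.

\subsection{Context of the Counting Problem}

Returning a short list when the answer is ambiguous is the idea of list decoding \cite{Elias}. Balcan, Blum, and Vempala \cite{BBV} used it in clustering, where they counted the clusterings compatible with a given similarity function.

Two parts of our result are close to known arguments. Uniqueness for $p>3/4$ is a simple observation about co-association frequencies \cite{Fred}. Moreover, competence makes every true cluster a linear classifier with a margin in a suitable Hilbert space. Thus, an upper bound with exponent $O(\ell/(2p-1)^2)$ can also be derived from classical margin and packing bounds \cite{Novikoff,Haussler}. Those bounds do not give the threshold $2/3$, the exponent at this threshold, or the sharp constant.

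Our proofs borrow two further ideas. The first is to pass to subfamilies that are almost unanimous on every point, as in the stable regularity lemma of Malliaris and Shelah \cite{MS}. The second is the Gaussian bound on the variation of a bounded martingale, due to Mertens and Zamir \cite{MZ}, together with De Meyer's approach to it by the central limit theorem \cite{DeMeyer}. We prove a version for martingales of doubly stochastic matrices.

\section{Competence on Partition Spaces}

This section recalls the framework of \cite{JainCJT}. We write $[m]=\{1,\dots,m\}$ for the data points and $[\ell]$ for the labels, where $2\le\ell\le m$.

\subsection{Partitions and their Distance}

A labeled partition is a matrix $\mat X\in[0,1]^{\ell\times m}$ with unit column sums. A \emph{partition} $X$ consists of all row permutations of such a matrix, which are called its \emph{representations}. Clusters may be empty. We write $\cl P$ for the set of partitions and $\cl P^+$ for the subset of \emph{hard} partitions, whose entries are $0$ or $1$. We identify a hard labeled partition with a map $x:[m]\to[\ell]$.

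The Frobenius norm induces the metric
\[
\delta(X,Y)=\min\{\norm{\mat X-\mat Y}:\mat X\in X,\ \mat Y\in Y\}.
\]
Representations that attain the minimum are in \emph{optimal position}. For hard partitions, $\delta(X,Y)^2/2$ is the least number of points on which representations of $X$ and $Y$ disagree. A \emph{mean partition} of a sample $X_1,\dots,X_n$ minimizes $\sum_i\delta(X_i,M)^2$ over $M\in\cl P$.

\subsection{Votes and Competence}

Let $y$ represent a hard partition $Y$. To obtain the vote of a partition $X$, choose a representation $\mat X$ uniformly among those in optimal position with $y$. The vote on point $j$ is \emph{correct for $Y$} if the entry of $\mat X$ in row $y(j)$ and column $j$ exceeds $1/2$.

An \emph{ensemble} is a probability distribution $Q$ on $\cl P^+$, and samples are drawn i.i.d.\ from $Q$. The \emph{competence} $p_j(Q,Y)$ is the probability that the vote of $X\sim Q$ on $j$ is correct for $Y$.\footnote{The probability includes the draw of $X$, as in the proof of Theorem 2 in \cite{JainCJT}. The statement of that theorem asks for the same probability for each fixed $X$ in the support. Inside the ball, this literal reading admits only the values $0$ and $1$.} The errors of one sample partition on different points may be dependent.

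\section{The Number of Ground-Truths}

This section presents the counting theorem and the jury theorem that follows from it.

\subsection{The General Setting}

Let $1/2<p\le1$. A hard partition $Y$ is a \emph{$p$-candidate} of $Q$ if $p_j(Q,Y)\ge p$ for all $j\in[m]$. If all we know is that $Q$ has competence at least $p$, then the $p$-candidates are precisely the possible ground-truths.

We may not want to distinguish candidates that differ on only a few points. For an integer $1\le d\le m$, a set of partitions is \emph{$d$-separated} if $\delta(Y,Y')^2\ge2d$ for any two distinct members. We define
\[
N=N_\ell(m,d,p)=\max_Q\ \max\{|\cl T|:\cl T\text{ is a $d$-separated set of $p$-candidates of }Q\}.
\]
For $d=1$, all candidates are counted. Throughout, we use the abbreviations
\[
r=\lfloor\ell/2\rfloor,\qquad \beta=2p-1,\qquad R=\frac md,\qquad
R_p=\begin{cases}\min\{R,\,1/(3p-2)\}&\text{if }p>2/3,\\ R&\text{if }p\le2/3.\end{cases}
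\]

\subsection{The Counting Theorem}

\begin{theorem}\label{thm:count}
The number $N=N_\ell(m,d,p)$ satisfies the following bounds.
\begin{enumerate}
\item If $p>3/4$, then $N=1$. If $p\le3/4$ and $R\ge8$, then $N\ge4$.
\item If $2/3\le p\le3/4$, then
\[
c\,R_p^{\,r}\le N\le C\,R_p^{\,r},
\]
where $c,C>0$ depend only on $\ell$.
\item If $1/2<p\le2/3$, then $c\,R^{\kappa_-}\le N\le C\,R^{\kappa_+}$, where
\[
\kappa_-=r\max\Big\{1,\ \frac{(1-\beta)^2}{2\pi\beta^2}-2\Big\},\qquad
\kappa_+=\min\Big\{\frac{\ell}{2\beta^2},\ \frac{r\,(1+C_\ell\beta^{1/5})}{2\pi\beta^2}\Big\}.
\]
Here $c,C>0$ depend only on $\ell$ and $p$, and $C_\ell$ depends only on $\ell$.
\end{enumerate}
\end{theorem}

For every $\ell$, the number of possible ground-truths is therefore bounded independently of $m$ if and only if $p>2/3$. Both exponents in the third assertion are within an absolute factor of $\ell/\beta^2$. For fixed $\ell$ and $p\to1/2$, both are
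\[
(1+o(1))\,\frac{\lfloor\ell/2\rfloor}{2\pi(2p-1)^2}.
\]

The theorem does not depend on how ties between matchings are broken. In the examples for the lower bounds, all optimal matchings give the same votes. The upper bounds hold for every matching rule, whether optimal or not.

The idea of the upper bounds is as follows. If there are many more than $R_p^{k-1}$ candidates, we can reveal a random candidate in $k$ stages such that each stage overturns an almost unanimous prediction on some point. The ballots stay the same, so every reversal has to come from a change in the expected matching. The expected matchings form a bounded martingale, which can afford only a limited number of reversals.

\subsection{A Jury Theorem for Lists}

A \emph{consensus function of size $s$} maps every sample to a list of at most $s$ partitions. It may be randomized, may return soft partitions, and may depend on $\ell,m,d$, and $p$.

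\begin{corollary}\label{cor:list}
Let $N=N_\ell(m,d,p)$.
\begin{enumerate}
\item There is a consensus function of size $N$ with the following property. For every ensemble $Q$ and every $p$-candidate $X_*$ of $Q$, almost surely for all large sample sizes, the list contains a hard partition $Y$ with $\delta(Y,X_*)^2<2d$.
\item There is an ensemble $Q$ with the following property. For every consensus function of size $s$ and every sample size, there is a $p$-candidate $X_*$ of $Q$ such that the list contains a partition $Y$ with $\delta(Y,X_*)^2<d/2$ with probability at most $s/N$.
\end{enumerate}
\end{corollary}

In particular, $N_\ell(m,1,p)$ is exactly the smallest list size for which competence $p$ guarantees that the ground-truth is listed with probability tending to one.

\section{The Role of Homogeneity}

This section locates the radius at which the ambiguity appears and then returns to the discussion of diversity in \cite{JainCJT}.

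\subsection{The Largest Admissible Ball}

The \emph{degree of asymmetry} of a partition $Z$ with representation $\mat Z$ is $\alpha_Z=\min\norm{\mat Z-\mat P\mat Z}$, where $\mat P$ ranges over the permutation matrices other than the identity. Jain calls an ensemble homogeneous if it is supported within distance $\alpha_Z/4$ of some $Z$.

\begin{theorem}\label{thm:ball}
Let $\ell\ge2$.
\begin{enumerate}
\item Suppose that $X_*\in\cl P^+$ and the support of $Q$ lie at distance less than $\alpha_Z/2$ from some $Z\in\cl P$. Then every sample has a unique mean partition. The probability that its vote on $j$ is correct for $X_*$ tends to $1$, $1/2$, or $0$ if $p_j(Q,X_*)$ is greater than, equal to, or less than $1/2$, respectively.
\item Fix $c>1/2$ and $1/2<p\le2/3$. For infinitely many $m$, there are $Z$ and $Q$ such that the support of $Q$ and $\Omega(m^{\kappa_-/r})$ of its $p$-candidates lie at distance less than $c\,\alpha_Z$ from $Z$.
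\end{enumerate}
\end{theorem}

The first assertion doubles the radius in Jain's result on the majority vote. Since $\kappa_-/r\ge1$, the second assertion shows that no consensus function of bounded size satisfies a jury theorem for any larger multiple of $\alpha_Z$, even if it is given the ball.

\subsection{Diversity and Loss}

Jain calls the distance from the ground-truth to the nearest member of the output set the approximation error. He recommends limiting the diversity of this set and warns that doing so may increase the approximation error. Our results quantify this trade-off.

Let $m$ be divisible by four. The proof of Theorem \ref{thm:count}(1) gives an ensemble with four $3/4$-candidates at mutual distance at least $\sqrt m$. An output set of diameter at most $\sqrt m/3$ has approximation error at least $\sqrt m/3$ for three of them. At $p=2/3$, Theorem \ref{thm:count}(2) and Corollary \ref{cor:list} show that the best squared approximation error that lists of size $s$ can guarantee has order $m\,s^{-1/r}$. This holds for fixed $\ell$ and all $s$ up to a small constant multiple of $m^r$.

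\section{Conclusion}

Competence in the sense of Condorcet does not identify an unlabeled partition. It leaves one possibility above $3/4$, boundedly many above $2/3$, and polynomially many above $1/2$. Homogeneity removes this ambiguity up to radius $\alpha_Z/2$ and no further. The exact exponent for general fixed $p<2/3$ and the best dependence of the constants on $\ell$ remain open.

\begin{appendix}

\section{Proof of Theorem \ref{thm:count}}

Section \ref{sec:examples} constructs the examples. Sections \ref{sec:matrices}--\ref{sec:length} develop the upper bounds, and Section \ref{sec:assembly} combines the results.

\subsection{Block Ensembles}\label{sec:examples}

We first use two labels, written as $\pm1$. If $\inner{x,y}\ne0$, then $\sign(\inner{x,y})\,x$ is the only representation of $x$ in optimal position with $y$.

Let $k$ be odd and let $L\ge2k+2$ be even. Suppose that there are $n$ points, where $LD\le n<(L+2)D$ for an integer $D\ge1$. Form $L$ blocks of $D$ points and add the remaining $n-LD<2D$ points to the first block. With probability $\mu$, the ensemble returns $x=\mat1$. Otherwise, it draws $\zeta\in\{\pm1\}^L$ uniformly subject to $\sum_i\zeta_i=0$ and assigns label $\zeta_i$ to block $i$.

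For a $k$-element set $I\subseteq[L]$, let $y^I$ be $-1$ on the blocks in $I$ and $+1$ elsewhere. Put $\zeta(I)=\sum_{i\in I}\zeta_i$, which is odd. We have $\inner{\mat1,y^I}>(L-2k)D-2D\ge0$. For the second kind of voter, $\inner{x,y^I}$ differs from $-2D\zeta(I)$ by less than $2D$ and thus has sign $-\sign\zeta(I)$. The $\zeta_i$ are exchangeable and sum to $-\zeta(I)$ outside $I$. Hence, the competences for $y^I$ satisfy
\begin{equation}\label{eq:margins}
2p_j-1=\begin{cases}
-\mu+(1-\mu)\,\E|\zeta(I)|/k&\text{on the blocks in }I,\\
\phantom{-}\mu+(1-\mu)\,\E|\zeta(I)|/(L-k)&\text{on the other blocks.}
\end{cases}
\end{equation}
Two different $y^I$ disagree on at least two blocks and agree on at least two blocks. So the $\binom Lk$ partitions are $2D$-separated. These facts only involve pointwise products. Multiplying all partitions by one fixed sign vector preserves them, so the unequal cluster sizes are inessential.

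We use two choices of parameters.
\begin{enumerate}
\item[(A)] Let $k=1$ and $\mu=(L-2)/(3L-4)$. Both lines of \eqref{eq:margins} equal $L/(3L-4)$. Thus $3p_j-2=2/(3L-4)$ for all $j$.
\item[(B)] Let $\mu=\beta$ and fix an odd $k<(1-\beta)^2/(2\pi\beta^2)$. As $L\to\infty$, the signs in $I$ become independent. By Wallis' inequality,
\[
\frac{\E|\zeta(I)|}{k}\ \longrightarrow\ \binom{k-1}{(k-1)/2}2^{1-k}\ \ge\ \sqrt{\frac2{\pi k}}\ >\ \frac{2\beta}{1-\beta}.
\]
Thus $p_j\ge p$ for all $j$ if $L$ is large enough in terms of $p$.
\end{enumerate}

\paragraph*{Products.}
For general $\ell$, divide the points into groups with disjoint pairs of labels and run a block ensemble independently on each group. Labels may remain unused, and we also allow groups with one label on which all partitions agree.

A permutation of $[\ell]$ induces a partial matching of the labels of each group, which extends to a permutation of that group's labels. This extension can only enlarge the set of agreeing points in the group. The optima of all groups can be attained simultaneously, and each is attained by a unique permutation within the group. Hence, every optimal permutation of $[\ell]$ gives exactly the votes computed above. The same extension argument shows that candidates that differ in a group with block size $D$ remain $2D$-separated. Therefore, the numbers of candidates multiply.

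\subsection{Relabeling Matrices}\label{sec:matrices}

Fix an ensemble $Q$ and one representation of each partition in its support. This gives a random map $x:[m]\to[\ell]$. Let $\cl T$ contain one representation of each member of a $d$-separated set of $p$-candidates.

For $y\in\cl T$, let $W^y_{ce}=W^y_{ce}(x)$ be the probability that label $e$ of $x$ is renamed $c$ when $x$ is brought into optimal position with $y$. The matrix $W^y$ is an average of permutation matrices and hence doubly stochastic. Competence gives
\begin{equation}\label{eq:competence}
\E_xW^y_{c,x(j)}\ge p\ \text{ if }y(j)=c,\qquad
\E_xW^y_{c,x(j)}\le1-p\ \text{ if }y(j)\ne c.
\end{equation}
The following identity is the source of the threshold $2/3$.

\begin{lemma}\label{lem:identity}
Let $W$ be a random doubly stochastic matrix and let $\xi$ be a random label, possibly dependent on $W$. Fix labels $a\ne b$. Let $u$ be the distribution of $\xi$ and let $v$ be row $a$ of $\E W$. Put
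\[
f=\inner{u,v},\quad g=\E W_{b\xi},\quad h=\E W_{a\xi},\quad w=(u+v)/2,\quad\lambda=\max_ew_e.
\]
Then
\begin{equation}\label{eq:identity}
2-2f-g=(1-g-h)+(h+1-2\lambda)+2(\lambda-\norm w^2)+\tfrac12\norm{u-v}^2,
\end{equation}
and all four terms on the right are non-negative.
\end{lemma}

\begin{proof}
The identity follows from $\norm w^2=f+\norm{u-v}^2/4$. The first term is non-negative because columns sum to one. For the second, take expectations in $W_{a\xi}\ge W_{ae}+\ind{\xi=e}-1$. The third is non-negative because $w$ is a probability vector.
\end{proof}

\begin{lemma}\label{lem:deviation}
Let $y_0:[m]\to[\ell]$ be any map and let $\cl F\subseteq\cl T$ have at least two members. Then there is a point $j$ at which at least $|\cl F|/(4\ell^2R_p)$ members of $\cl F$ differ from $y_0$.
\end{lemma}

\begin{proof}
Let $\phi$ be the largest fraction of $\cl F$ that differs from $y_0$ at one point. By separation, all members but at most one differ from $y_0$ on at least $d/2$ points. Averaging over the points gives $\phi\ge1/(4R)$.

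For each $y\in\cl F\setminus\{y_0\}$, choose a point $J(y)$ at which $y$ differs from $y_0$. The labels $a=y_0(J(y))$ and $b=y(J(y))$ are constant on a subset $\cl F'$ of size at least $|\cl F|/(2\ell^2)$. Draw $y,y'$ independently and uniformly from $\cl F'$. Then $\Prob(y'(J(y))\ne a)\le2\ell^2\phi$. For fixed $x$, apply Lemma \ref{lem:identity} to $W=W^y$ and $\xi=x(J(y))$. By \eqref{eq:competence},
\[
\E_xg\ge p,\qquad \E_xf=\E\,W^{y'}_{a,x(J(y))}\ge p-2\ell^2\phi.
\]
From $2f+g\le2$ we obtain $\phi\ge(3p-2)/(4\ell^2)$.
\end{proof}

\subsection{Stars and Chains}

An \emph{$\varepsilon$-star} of type $(a,b)$, where $a\ne b$, is a non-empty set $S\subseteq\cl T$ divided into non-empty \emph{petals}. Each petal $T$ has a point $j(T)$ at which all members of $T$ have label $b$ and at least $(1-\varepsilon)|S|$ members of $S$ have label $a$.

\begin{lemma}\label{lem:stars}
Let $0<\varepsilon<1$, $\eta=\varepsilon/(2\ell^2)$, and $K=16\ell^3\eta^{-4\ell/\beta^2}$. Every $\cl F\subseteq\cl T$ with $|\cl F|\ge K$ contains disjoint $\varepsilon$-stars that cover at least half of $\cl F$ and whose petals each have at least $|\cl F|/(KR_p)$ members.
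\end{lemma}

\begin{proof}
It suffices to find one such star in any subset $\cl F_0\subseteq\cl F$ with $|\cl F_0|\ge|\cl F|/2$, because we can then remove stars repeatedly.

\step{1}
Regard each $W^y$ as a vector in the Hilbert space with squared norm $\E_x\norm{W(x)}^2$. These vectors have squared norm at most $\ell$. For a non-empty $\cl G\subseteq\cl T$, let $\omega(\cl G)$ be the point of least norm in the convex hull of $\{W^y:y\in\cl G\}$.

Start with $\cl G=\cl F_0$. Suppose that a condition $y(j)=c$ splits $\cl G$ into two parts, each of size at least $\eta|\cl G|$. The functional $W\mapsto\E_xW_{c,x(j)}$ has norm one. By \eqref{eq:competence}, the convex hulls of the parts are at distance at least $\beta$. So one part $\cl G'$ satisfies $\norm{\omega(\cl G')-\omega(\cl G)}\ge\beta/2$. The projection inequality for convex sets gives
\[
\norm{\omega(\cl G')}^2\ge\norm{\omega(\cl G)}^2+\beta^2/4.
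\]
Replace $\cl G$ by $\cl G'$ and repeat. The process stops after at most $4\ell/\beta^2$ steps, and then $|\cl G|\ge8\ell^3|\cl F|/K\ge2$. Let $y_0(j)$ be a most frequent label at $j$ in $\cl G$. Its frequency is at least $1/\ell\ge\eta$. As the process has stopped, fewer than $\eta|\cl G|$ members differ from $y_0$ at any given point.

\step{2}
While more than half of $\cl G$ remains, apply Lemma \ref{lem:deviation} to the remainder. It gives a point $j$ and a label $b\ne y_0(j)$ shared at $j$ by at least $|\cl G|/(8\ell^3R_p)\ge|\cl F|/(KR_p)$ remaining members. Remove these members as a petal of type $(y_0(j),b)$. At the end, the petals of some type have a union $S$ of size at least $|\cl G|/(2\ell^2)$. Since $\eta|\cl G|\le\varepsilon|S|$, the set $S$ is an $\varepsilon$-star.
\end{proof}

A \emph{$q$-chain of length $k$} consists of a finite probability space with a filtration
\[
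\cl A_1\subseteq\cl B_1\subseteq\cl A_2\subseteq\dots\subseteq\cl A_k\subseteq\cl B_k,
\]
a random doubly stochastic $(\ell\times\ell)$-matrix $W$, non-random labels $a_t\ne b_t$, and $\cl B_t$-measurable labels $\xi_t$. The matrices $A^t=\E[W\mid\cl A_t]$ and $B^t=\E[W\mid\cl B_t]$ are required to satisfy
\begin{equation}\label{eq:chain}
\E A^t_{a_t\xi_t}\ge q,\qquad\E B^t_{b_t\xi_t}\ge q\qquad(t=1,\dots,k).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $k\ge1$ and $0<\varepsilon<1$. If $|\cl T|\ge CR_p^{k-1}$, then a $(p-\varepsilon)$-chain of length $k$ exists. The constant $C$ depends only on $\ell,k,\varepsilon$, and a positive lower bound for $\beta$.
\end{lemma}

\begin{proof}
Put $\vartheta=(2\ell^2)^{-k}$. Let $K$ be the constant of Lemma \ref{lem:stars} for $\varepsilon\vartheta$, and let $C=K^k$. Apply that lemma to $\cl T$, then to every resulting petal, and so on for $k$ generations. This is possible because $R_p\ge1$, so all petals before generation $k$ have at least $K$ members.

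The last generation covers a fraction of at least $2^{-k}$ of $\cl T$. Hence, it covers a set $\cl T'$ of size at least $\vartheta|\cl T|$ whose members pass through stars with the same sequence of types $(a_t,b_t)$. Draw $y$ uniformly from $\cl T'$, independently of $x$. Let $S_t$ and $T_t$ be the star and the petal of generation $t$ that contain $y$. Define
\[
\cl A_t=\sigma(x,S_t),\qquad\cl B_t=\sigma(x,T_t),\qquad W=W^y(x),\qquad\xi_t=x(j(T_t)).
\]
By \eqref{eq:competence}, we have $\E B^t_{b_t\xi_t}=\E W_{b_t\xi_t}\ge p$. Given $(x,y)$, draw $y'$ uniformly from $S_t\cap\cl T'$. Then $\E A^t_{a_t\xi_t}=\E W^{y'}_{a_t\xi_t}$. Summing over the stars $S$ of generation $t$ that meet $\cl T'$ gives
\[
\Prob\big(y'(j(T_t))\ne a_t\big)\le\sum_S\frac{|S\cap\cl T'|}{|\cl T'|}\cdot\frac{\varepsilon\vartheta|S|}{|S\cap\cl T'|}\le\varepsilon.
\]
Since $(y,y')$ is independent of $x$, \eqref{eq:competence} yields $\E A^t_{a_t\xi_t}\ge p-\varepsilon$.
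\end{proof}

\subsection{The Length of a Chain}\label{sec:length}

Near $q=2/3$, every step of a chain uses up both of its labels.

\begin{lemma}\label{lem:critical}
If $q\ge2/3-10^{-6}$, then every $q$-chain has length at most $r$.
\end{lemma}

\begin{proof}
We show that the pairs $\{a_t,b_t\}$ are disjoint. For a matrix $M$, put $\psi_c(M)=1-\max_eM_{ce}$. This function is concave, and it is non-negative on doubly stochastic matrices.

\step{1}
Fix $t$ and drop it from $a_t,b_t,\xi_t$. Apply Lemma \ref{lem:identity} to $B^t$ and $\xi$, conditionally on $\cl A_t$. Then $v$ is row $a$ of $A^t$, and \eqref{eq:chain} says that $\E f\ge q$ and $\E g\ge q$. Let $\rho=10^{-3}$ and
\[
E_t=\{2-2f-g\le\rho\}\cap\{g\ge1/20\}\in\cl A_t.
\]
By Markov's inequality, the first event fails with probability at most $0.003$. The second has probability at least $q-1/20$. Thus $\Prob(E_t)\ge0.6$.

\step{2}
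On $E_t$, each term of \eqref{eq:identity} is at most $\rho$. The second term gives $\lambda\ge(1-\rho)/2$. Since $\norm w^2\le\lambda^2+(1-\lambda)^2$, the third gives $2(1-\lambda)(2\lambda-1)\le\rho$. Moreover, $2(1-\lambda)\ge1-h\ge g\ge1/20$. It follows in turn that
\[
2\lambda-1\le20\rho,\qquad h\le21\rho,\qquad1-g\le22\rho.
\]
By the fourth term, all entries of $u$ and $v$ are at most $\lambda+\sqrt{\rho/2}<0.54$. From $B^t_{be}\le\ind{\xi=e}+1-B^t_{b\xi}$ we obtain $A^t_{be}\le u_e+1-g<0.6$. Therefore,
\begin{equation}\label{eq:before}
\psi_c(A^t)\ge0.4\quad\text{on }E_t\text{ for }c\in\{a_t,b_t\}.
\end{equation}

\step{3}
We continue on $E_t$. Call two labels with the largest weights $w_e$ heavy and the others light. A light label has $w_e\le1/3\le\lambda-1/8$. Since $\sum_ew_e(\lambda-w_e)\le\rho/2$, the light labels have $w$-mass at most $4\rho$. If $\xi$ is heavy, we bound $\psi_a(B^t)$ using the other heavy label. This gives
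\[
\psi_a(B^t)\le B^t_{a\xi}+\sum_{e\text{ light}}B^t_{ae}+\ind{\xi\text{ light}}.
\]
The right side has conditional expectation at most $h+8\rho\le29\rho$. Also, $\psi_b(B^t)\le1-B^t_{b\xi}$. Therefore,
\begin{equation}\label{eq:after}
\E[\psi_c(B^t)\mid\cl A_t]\le0.029\quad\text{on }E_t\text{ for }c\in\{a_t,b_t\}.
\end{equation}

\step{4}
Suppose that label $c$ occurs in steps $t<t'$. We have $\Prob(E_t\cap E_{t'})\ge0.2$ and $\E[A^{t'}\mid\cl B_t]=B^t$. Now \eqref{eq:before}, Jensen's inequality, and \eqref{eq:after} give the contradiction
\[
0.08\le\E[\psi_c(A^{t'})\,\ind{E_t}]\le\E[\psi_c(B^t)\,\ind{E_t}]\le0.029.\qedhere
\]
\end{proof}

For long chains, we need a standard consequence of Lindeberg's replacement method.

\begin{lemma}\label{lem:clt}
Let $\eta_1,\dots,\eta_n$ be martingale differences with $|\eta_i|\le2$ and conditional variances at most one. Then $\E|\sum_i\eta_i|\le\sqrt{2n/\pi}+O(\log(n+2))$.
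\end{lemma}

\begin{proof}
Let $G$ be standard normal with density $\varphi$ and put $F(z,v)=\E|z+\sqrt v\,G|$. Then $F_{zz}=2\varphi(z/\sqrt v)/\sqrt v\ge0$ and $|F_{zzz}|\le1/v$. Both $G$ and $\eta_i$, given the past, have third absolute moment at most $2$. Comparing Taylor expansions, conditionally on the past, gives
\[
\E F(z+\eta_i,v)\le\E F(z+G,v)+1/v=F(z,v+1)+1/v.
\]
Start from $|z|\le F(z,1)$ and remove $\eta_n,\dots,\eta_1$ in turn. The resulting bound is $F(0,n+1)+\sum_{v=1}^n1/v$, where $F(0,n+1)=\sqrt{2(n+1)/\pi}$.
\end{proof}

\begin{lemma}\label{lem:long}
Let $\gamma=2q-1>0$. The length $k$ of a $q$-chain satisfies
\[
k\le\frac{\ell}{2\gamma^2}\qquad\text{and}\qquad k\le\frac{r\,(1+C_\ell\gamma^{1/5})}{2\pi\gamma^2}.
\]
\end{lemma}

\begin{proof}
Part 1 proves the first bound and Parts 2--6 prove the second. Implied constants depend only on $\ell$.

\step{1}
Put $\Delta^t=B^t-A^t$ and $\Lambda_t=1-A^t_{a_t\xi_t}-A^t_{b_t\xi_t}\ge0$. Orthogonality of martingale increments gives $\sum_t\E\norm{\Delta^t}^2\le\E\norm W^2\le\ell$. By \eqref{eq:chain} and the unit column sums,
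\begin{equation}\label{eq:increments}
\E\Delta^t_{b_t\xi_t}\ge\gamma+\E\Lambda_t,\qquad\E\Delta^t_{a_t\xi_t}\le-\gamma.
\end{equation}
Thus $\E\norm{\Delta^t}^2\ge2\gamma^2$, which proves the first bound. The Cauchy--Schwarz inequality also gives $\sum_t\E\Lambda_t\le\sqrt{k\ell}$.

\step{2}
We will show that
\begin{equation}\label{eq:variation}
2\gamma k\le\sqrt{2rk/\pi}+O(k^{2/5}).
\end{equation}
This suffices: either $k\le r/(2\pi\gamma^2)$, or $k^{-1/10}=O(\gamma^{1/5})$ and we divide \eqref{eq:variation} by $\sqrt k$ and square. Put $\theta=k^{-3/10}$ and $\tau=k^{-1/5}$. As \eqref{eq:variation} is trivial for bounded $k$, we may assume that $6\theta\le\tau$.

Call column $e$ \emph{pure} at time $t$ if $A^t_{a_te}+A^t_{b_te}\ge1-\theta$. At most two columns are pure, because the two rows have total mass two. Let $\xi'_t=\xi_t$ if $\xi_t$ is pure. Otherwise, let $\xi'_t$ be the first pure column, or column $1$ if none is pure. Then $\Prob(\xi'_t\ne\xi_t)\le\E\Lambda_t/\theta$.

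Put $G_t(e)=\Delta^t_{b_te}-\Delta^t_{a_te}$. Since $|G_t(e)-G_t(e')|\le2\norm{\Delta^t}$, we obtain from \eqref{eq:increments} and Cauchy--Schwarz that
\[
2\gamma k\le\sum_t\E G_t(\xi_t)\le\sum_t\E G_t(\xi'_t)+2\sqrt\ell\,\big(\sqrt{k\ell}/\theta\big)^{1/2}=\sum_t\E G_t(\xi'_t)+O(k^{2/5}).
\]

\step{3}
A \emph{square} $\sigma$ consists of two rows $a<b$ and two columns $e<e'$. Define
\begin{align*}
s_\sigma(M)&=\tfrac12(M_{ae}-M_{be}-M_{ae'}+M_{be'}),\\
\gap_\sigma(M)&=2-(M_{ae}+M_{be}+M_{ae'}+M_{be'}).
\end{align*}
For doubly stochastic $M$, we have $|s_\sigma(M)|\le1$ and $\gap_\sigma(M)\ge0$.

If fewer than two columns are pure at time $t$, then $\xi'_t$ is determined by $\cl A_t$ and $\E[G_t(\xi'_t)\mid\cl A_t]=0$. In this case, put $\chi_t=0$. Otherwise, the rows $a_t,b_t$ and the pure columns $e,e'$ form a square $\sigma_t$, determined by $\cl A_t$, with $\gap_{\sigma_t}(A^t)\le2\theta$. Then
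\[
G_t(\xi'_t)=\tfrac12\big(G_t(e)+G_t(e')\big)+\chi_t\,s_{\sigma_t}(\Delta^t)
\]
for a $\cl B_t$-measurable sign $\chi_t$. Put $\eta_t=\chi_t-\E[\chi_t\mid\cl A_t]$. Given $\cl A_t$, this variable has mean zero, variance at most one, and absolute value at most two. As $\E[\Delta^t\mid\cl A_t]=0$,
\begin{equation}\label{eq:squares}
\sum_t\E G_t(\xi'_t)=\sum_\sigma\sum_t\E\big[\ind{\sigma_t=\sigma}\,\eta_t\,s_\sigma(\Delta^t)\big].
\end{equation}

\step{4}
Call $\sigma$ \emph{active} at time $t$ if $\sigma_t=\sigma$ and $|s_\sigma(A^t)|\le1-\tau$. From the first time at which $|s_\sigma(A^t)|>1-\tau$ onward, the expected sum of the $s_\sigma(\Delta^t)^2$ is at most $1-(1-\tau)^2\le2\tau$. Hence, the inactive terms of \eqref{eq:squares} contribute at most $\sqrt{2\tau k}=O(k^{2/5})$ per square.

In an active term, we may replace $\Delta^t$ by $B^t$, because $\E[\eta_t\mid\cl A_t]=0$. We may then replace $B^t$ by $W$, because $\eta_t$ is $\cl B_t$-measurable. From $|s_\sigma(W)|\le1$ it follows that
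\[
2\gamma k\le\sum_\sigma\E\Big|\sum_t\ind{\sigma\text{ active at }t}\,\eta_t\Big|+O(k^{2/5}).
\]
Let $H_\sigma$ be the event that $\sigma$ is ever active. Let $k_\sigma$ be the non-random number of times $t$ for which $\{a_t,b_t\}$ is the row set of $\sigma$. We condition on the first time at which $\sigma$ is active and apply Lemma \ref{lem:clt} to the at most $k_\sigma$ relevant terms from that time onward. This gives
\begin{equation}\label{eq:active}
2\gamma k\le\sqrt{2/\pi}\ \E\sum_\sigma\ind{H_\sigma}\sqrt{k_\sigma}+O(k^{2/5}).
\end{equation}

\step{5}
Suppose that $\sigma'$ is active at time $t$ and that $\sigma\ne\sigma'$ shares a row with $\sigma'$. We claim that $\gap_\sigma(A^t)\ge\tau/4$.

By Birkhoff's theorem, $A^t$ is a convex combination of permutation matrices. A permutation matrix \emph{fills} a square if it has two ones in it. If it does not, its gap is at least $1$ and $|s|\le1/2$ on that square. Let $w_+$ and $w_-$ be the total weights of the matrices that fill $\sigma'$ along the diagonal and the antidiagonal. Activity gives $w_++w_-\ge1-2\theta$ and $|w_+-w_-|\le1-\tau+\theta$. So both weights are at least $(\tau-3\theta)/2\ge\tau/4$.

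Assume that a matrix of each kind also fills $\sigma$. In the shared row, these two matrices have their ones in the two different columns of $\sigma'$. Thus $\sigma$ has the same columns as $\sigma'$. Since one permutation matrix fills both squares, they also have the same rows, a contradiction. Hence, all matrices of one kind fail to fill $\sigma$, which proves the claim.

\step{6}
The process $\gap_\sigma(A^t)$ is a non-negative martingale, and it is at most $2\theta$ when $\sigma$ first becomes active. By Doob's maximal inequality, it subsequently reaches $\tau/4$ with probability at most $8\theta/\tau=8k^{-1/10}$. By Part 5, outside an event of probability $O(k^{-1/10})$, the squares that are ever active therefore have disjoint row sets. There are then at most $r$ of them and their $k_\sigma$ sum to at most $k$, so that $\sum_\sigma\ind{H_\sigma}\sqrt{k_\sigma}\le\sqrt{rk}$. On the exceptional event, this sum is $O(\sqrt k)$. Inserting both bounds into \eqref{eq:active} proves \eqref{eq:variation}.
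\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}\label{sec:assembly}

Part 1 shows the first assertion. Parts 2 and 3 show the upper and lower bounds of the other two. Note that $N\ge1$, since $Q$ may be a point mass.

\step{1}
Two distinct hard partitions differ on whether some pair of points shares a cluster. If both are $p$-candidates, the union bound shows that $X\sim Q$ joins this pair with probability at least $2p-1$ and separates it with probability at least $2p-1$. Hence $p\le3/4$.

Conversely, let $R\ge8$. Use one group with $L=4$ and $D=\lfloor m/4\rfloor\ge2d$. The remainder is at most $3<2D$. Choice (A) gives four $d$-separated $3/4$-candidates.

\step{2}
Let $p\ge2/3$, so that $\beta\ge1/3$. By Lemma \ref{lem:critical}, there is no $(p-10^{-6})$-chain of length $r+1$. Lemma \ref{lem:chain} gives $N\le CR_p^r$ with $C$ depending only on $\ell$.

For the third assertion, put $k=\lfloor\kappa_+\rfloor+1$. The bounds in Lemma \ref{lem:long} are continuous in $\gamma$. So there is $\varepsilon>0$, depending only on $\ell$ and $p$, for which no $(p-\varepsilon)$-chain of length $k$ exists. Lemma \ref{lem:chain} gives $N\le CR^{k-1}\le CR^{\kappa_+}$.

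\step{3}
By adjusting $c$, we may assume that $R_p\ge16\ell$ and, for the third assertion, that $R$ is large in terms of $\ell$ and $p$. Divide the points into $r$ groups, each of size $n\ge\lfloor m/r\rfloor\ge m/\ell$. Put $L_0=R_p/\ell\le n/d$ and choose in each group
\[
D=\lceil n/L_0\rceil,\qquad L=2\lfloor n/(2D)\rfloor.
\]
Then $d\le D\le2n/L_0$, $LD\le n<(L+2)D$, and $4\le L_0/4\le L\le L_0$.

Since $L\le R_p/2$, choice (A) gives $3p_j-2=2/(3L-4)\ge1/R_p\ge3p-2$. The product ensemble thus has at least $(R_p/(4\ell))^r$ $d$-separated $p$-candidates. This proves the second assertion, and the third if $\kappa_-=r$.

If $\kappa_->r$, use choice (B) with the largest admissible odd $k$. Then $k\ge\kappa_-/r$, and each group has $\binom Lk=\Omega(R^k)$ candidates. The product has $\Omega(R^{\kappa_-})$ candidates, which are $d$-separated. \qed

\section{Proof of Corollary \ref{cor:list}}

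\step{1}
Given a sample of size $n$ with empirical distribution $Q_n$, collect all $Y\in\cl P^+$ with $p_j(Q_n,Y)\ge p-n^{-1/3}$ for all $j$. Each $p_j(Q_n,Y)$ is an average of i.i.d.\ variables in $[0,1]$ with mean $p_j(Q,Y)$, and there are finitely many pairs $(j,Y)$. By Hoeffding's inequality and the Borel--Cantelli lemma, the collection almost surely equals the set of $p$-candidates for all large $n$. Return a maximal $d$-separated subset, truncated to $N$ members if necessary. Eventually no truncation occurs, and maximality gives the first assertion.

\step{2}
Take an ensemble with $N$ candidates that are $d$-separated. The open balls of radius $\sqrt{d/2}$ around them are disjoint, so a list meets at most $s$ of them. The distribution of the list does not depend on which candidate is the ground-truth. Hence, some ball is met with probability at most $s/N$. \qed

\section{Proof of Theorem \ref{thm:ball}}

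Parts 1--3 show the first assertion and Part 4 shows the second.

\step{1}
Let $\mat P$ be a permutation matrix that moves $\nu\ge2$ labels. For standard basis vectors $\mat x,\mat y$ and a probability vector $\mat z$, we claim that
\begin{equation}\label{eq:column}
\tfrac12\norm{\mat z-\mat P\mat z}^2\le\tfrac\nu2\big(\norm{\mat x-\mat z}^2+\norm{\mat y-\mat z}^2\big)+\inner{\mat x,\mat y}-\inner{\mat x,\mat P\mat y}.
\end{equation}
The left side equals $\norm{\mat z}^2-\inner{\mat z,\mat P\mat z}$ and is at most one. If $\mat x\ne\mat P\mat y$, the right side is at least $\frac12\norm{\mat x-\mat y}^2+\inner{\mat x,\mat y}=1$. If $\mat x=\mat P\mat y=\mat y$, the left side is $\frac12\norm{(\mat I-\mat P)(\mat z-\mat x)}^2\le2\norm{\mat z-\mat x}^2$, as required.

It remains to consider $\mat x=\mat P\mat y\ne\mat y$. Let $a,b$ be the labels of $\mat x,\mat y$ and put $s=z_a+z_b\le1$. If $\nu=2$, then $\inner{\mat z,\mat P\mat z}\ge2z_az_b$, and the right side minus the left side is at least
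\[
1-2s+\norm{\mat z}^2+2z_az_b\ge(1-s)^2\ge0.
\]
If $\nu\ge3$, this difference is at least $2-3s+2\norm{\mat z}^2\ge(1-s)(2-s)\ge0$.

\step{2}
Fix a representation $\mat Z$ of $Z$. Considering transpositions shows that any two rows of $\mat Z$ have squared distance at least $\alpha_Z^2/2$. Hence $\norm{\mat Z-\mat P\mat Z}^2\ge\nu\alpha_Z^2/2$. Let $\mat X,\mat Y$ be hard labeled partitions at distance less than $\alpha_Z/2$ from $\mat Z$. Summing \eqref{eq:column} over the columns gives
\begin{equation}\label{eq:aligned}
\inner{\mat X,\mat Y}-\inner{\mat X,\mat P\mat Y}>\frac{\nu\alpha_Z^2}4-\frac\nu2\cdot\frac{\alpha_Z^2}2=0\qquad\text{for all }\mat P\ne\mat I.
\end{equation}

\step{3}
Choose representations $\mat X_1,\dots,\mat X_n,\mat X_*$ at distance less than $\alpha_Z/2$ from $\mat Z$. For any relabelings $\mat X'_i=\mat P_i\mat X_i$ and any $\mat M$,
\[
\frac1n\sum_i\norm{\mat X'_i-\mat M}^2=\frac1{2n^2}\sum_{i,i'}\norm{\mat X'_i-\mat X'_{i'}}^2+\Big\lVert\mat M-\frac1n\sum_i\mat X'_i\Big\rVert^2.
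\]
By \eqref{eq:aligned}, the double sum is minimal exactly when all $\mat P_i$ coincide. So $\bar{\mat X}=\frac1n\sum_i\mat X_i$ represents the unique mean partition. By \eqref{eq:aligned} and linearity, $\mat X_i$ and $\bar{\mat X}$ are the only representations of their partitions in optimal position with $\mat X_*$. Thus, the mean votes correctly on $j$ if and only if more than $n/2$ sample partitions do. Their number is binomial with parameter $p_j(Q,X_*)$. The three limits follow from the law of large numbers and the central limit theorem.

\step{4}
Take a block ensemble with $L$ blocks of one point each and $\mu=\beta$. If $\kappa_-=r$, let $k=1$. Then \eqref{eq:margins} gives $p_j\ge p$, because $\beta\le1/3$. Otherwise, take the largest admissible $k$ in choice (B) and let $L$ be large. In both cases $k\ge\kappa_-/r$.

Add two sets $U_1,U_2$ of $t$ points each. All $y^I$ and the voter $\mat1$ have label $+1$ on both sets. The other voters have label $+1$ on $U_1$ and $-1$ on $U_2$. No inner product $\inner{x,y^I}$ changes its sign. On the new points, $2p_j-1=\mu=\beta$, because $\E\sign\zeta(I)=0$. Finally, add $\ell-2$ groups of $t$ points with one label each, as in the product construction. We obtain $\binom Lk$ distinct $p$-candidates on $m=L+\ell t$ points.

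Let $\mat Z$ assign $U_1$ to label $+1$ and each additional group to its own label. Let it give membership $1/2$ in each of the labels $\pm1$ to the points of $U_2$ and to the $L$ original points. The rows $\pm1$ have squared distance $t$, and no two rows are closer. Hence $\alpha_Z^2=2t$. All voters and all these candidates have representations at squared distance $(t+L)/2$ from $\mat Z$. Choose $t$ as a fixed integer multiple of $L$ with $(t+L)/(4t)<c^2$. Then they all lie at distance less than $c\,\alpha_Z$ from $Z$, and $\binom Lk=\Omega(m^k)$ as $L\to\infty$. \qed

\end{appendix}

\end{document}
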